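# Counting the Modes of a Graphical Model at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A *δ-mode* of a graphical model is a labeling that is more probable than every other labeling within Hamming distance δ. We ask how many δ-modes a model can have, and how fast this number must fall as δ grows.

For $n$ binary variables, factors of any fixed order $d\ge2$, and any fixed $\delta\ge1$, we show that the maximum is $\Theta(2^n/n^{\lfloor\delta/2\rfloor+1/2})$. This is a factor of order $\sqrt n$ below the maximum for unrestricted distributions. A single pairwise model attains it at all scales up to any prescribed one.

On sparse graphs, the effect of δ saturates. For binary pairwise models of large average degree Δ, the maximum grows like $2^{n(1-\kappa\log\Delta/\Delta)}$, where $1/2-o(1)\le\kappa\le2+o(1)$ uniformly in δ. The constant $1/2$ is sharp for $\delta=1$.

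## 1 Introduction

The local maxima of a discrete graphical model summarize its distribution and provide diverse predictions. Chen et al. (2013) formalized this idea as the *M-Modes* problem. They observed that the sets $\mathcal M^\delta$ of δ-modes are nested, and they measured the sizes of these sets to describe the landscapes of learned models.

We study how large these sets can be. Chains are easy: by the uniqueness lemma of Chen et al., a δ-mode is determined by every $(\delta+1)$-th label, so a chain with $L$ labels has at most $L^{\lfloor n/(\delta+1)\rfloor}$ of them. At the other extreme, an arbitrary distribution can place a mode on every word of an error-correcting code. Loopy models with small factors lie between these cases. Can their modes be packed as densely as a good code?

In this paper, we show that they cannot, and we determine the loss for binary models up to a constant factor. The proof relates the behavior of the energy at a mode to its behavior on a surrounding sphere. Few labelings have mostly uphill directions, and we show that this property passes, with few exceptions, from the modes to the spheres around them. We then turn to sparse graphs, where the dependence on δ is quite different.

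**Related Work.** For $\delta=1$, Spink (2013) proved that a binary pairwise model has at most $\binom n{\lfloor n/2\rfloor}$ modes. For $\delta\ge2$ we know of no earlier upper bound of smaller order than the sphere-packing bound.

The closest work is that of Hastings (2016), who calls δ-modes *k-minima*. For sparse models he proved that κ is bounded below by a positive constant smaller than $1/2$. He also constructed models with $\kappa\le\frac12\lceil\log_2(\delta+1)\rceil^2+o(1)$. We close his gap at $\delta=1$, improve his construction for every $\delta\ge2$, and remove its growth in δ.

Our exponent is familiar from Littlewood–Offord theory. Sárközy and Szemerédi (1965) and Halász (1977) obtained it for the solutions of a linear equation whose coefficients have no short signed relations. These solutions are modes of a special energy, the square of an affine function. Our bound applies to every energy of bounded order, and the modes may have different energies. The recent optimal polynomial Littlewood–Offord inequality (Grebennikov, 2026) concerns the exponent $1/2$.

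We use a bound on the sensitivity of polynomial threshold functions, conjectured by Gotsman and Linial (1994) and proved by OpenAI (2026). For pairwise models we need only its classical linear case.

## 2 Mode Counting Problem

A model has $n$ variables with $L\ge2$ labels each and a distribution $P(x)\propto\exp(-f(x))$. It has *order* $d$ if the energy $f$ is a sum of terms that each depend on at most $d$ variables. For $L=2$ this means that $f$ is a polynomial of degree at most $d$ on $\{0,1\}^n$. Models of order 2 are *pairwise*. Logarithms are to base 2.

**Definition 1.** *A labeling $x$ is a δ-mode if $f(x)<f(y)$ whenever $1\le \mathrm d_{\mathrm H}(x,y)\le\delta$. The set of δ-modes is $\mathcal M^\delta$.*

Adding small generic unary terms makes all energies distinct and destroys no mode. In upper bounds we therefore assume that all energies are distinct.

**Problem 1** (Mode counting). *For fixed $d$ and δ, find the largest possible size of $\mathcal M^\delta$ as $n$ grows.*

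**Relation to error-correcting codes.** Put $t=\lfloor\delta/2\rfloor$. Two δ-modes are more than δ apart, since otherwise each would have lower energy than the other. The balls of radius $t$ around them are thus disjoint, which gives $|\mathcal M^\delta|=O(2^n/n^t)$ for $L=2$. Without a bound on the order this is attained, by letting $f$ be 0 on a suitable BCH code and 1 elsewhere (MacWilliams and Sloane, 1977).

## 3 Bound for General Graphs

In this section we solve Problem 1 for binary models, up to constants. Lemma 1 shows that labelings with mostly uphill directions are rare. Theorem 3 carries information from the modes to their spheres, and Theorem 4 combines the two.

Until Theorem 4 we take $L=2$. We write $y^S$ for $y$ with the coordinates in $S$ flipped, and $y^k$ for $y^{\{k\}}$. The sensitivity bound states that every real polynomial $g$ of degree at most $r$, where $r\geq1$, satisfies

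$$\#\{(y,k)\in\{0,1\}^n\times[n]:\ \mathbf 1[g(y)>0]\ne\mathbf 1[g(y^k)>0]\}\le 8r\sqrt n\,2^n. \tag{1}$$

This is classical for $r=1$ and is the main theorem of OpenAI (2026) in general.

Let $f$ have order $d\ge2$ and distinct values, and put $r=d-1$. Define

$$q_i(y)=f(y\mid y_i=1)-f(y\mid y_i=0),$$

where the bar means that one coordinate is overwritten. The polynomial $q_i$ has degree at most $r$, never vanishes on the cube, and does not depend on $y_i$. Let

$$u_i(y)=(1-2y_i)\operatorname{sign}q_i(y),\qquad U(y)=\frac1n\sum_i u_i(y).$$

Thus $u_i(y)=1$ exactly when flipping $i$ raises the energy, and $U=1$ at every mode. The next lemma comes from Harsha et al. (2014, Lemma 1.7 of the arXiv version) combined with (1). We include the short proof.

**Lemma 1** (Balance). *We have $\sum_yU(y)^2\le9r\,2^n/\sqrt n$.*

*Proof.* Let $y$ be uniform and $k\ne i$. Since $u_k(y^k)=-u_k(y)$,

$$\mathbb E[u_ku_i]=\tfrac12\mathbb E\big[u_k(y)(u_i(y)-u_i(y^k))\big]\le\Pr[q_i(y)q_i(y^k)<0].$$

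By (1), the sum over $k\neq i$ is at most $8r\sqrt n$. Hence $n^2\,\mathbb E[U^2]\le n+8rn^{3/2}$. □

This already gives the upper bound for $\delta=1$. For larger δ we want $U$ to remain large on the spheres around the modes. Inequality (1) does not give this directly, because it allows *every* edge at a mode to change sign. We will instead apply (1) only at distance at least $t$ from a mode, and recover the sign at the mode by the following lemma. We identify points of $\{0,1\}^m$ with subsets of $[m]$.

**Lemma 2** (Sign at a Corner). *For all $r,t\ge1$ there are $\eta>0$ and $m>t$ with the following property. Let $F$ be a polynomial of degree at most $r$ on $\{0,1\}^m$ such that*

1. *$F(A)>0$ whenever $|A|\ge t$;*
2. *for each $a\in[m]$, each of the inequalities*
$$F(A\cup\{a\})>(1+\eta)F(A),\qquad F(A)>(1+\eta)F(A\cup\{a\})$$
*holds either for all or for none of the sets $A\subseteq[m]\setminus\{a\}$ with $|A|\ge t$.*

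*Then $F(\emptyset)>0$.*

*Proof.* Choose η, an integer $h$, and $m$ so that

$$(1+\eta)^{rt}=1+2^{-r-1},\qquad(1+\eta)^h\ge2^{r+1},\qquad m=(r+1)(2h+t).$$

For disjoint sets $A_0,B_1,\dots,B_{r+1}$, write $B_I=\bigcup_{i\in I}B_i$. Every monomial of $F$ misses some block $B_i$, so

$$\sum_{I\subseteq[r+1]}(-1)^{|I|}F(A_0\cup B_I)=0. \tag{2}$$

Call $a$ *rising* if the first inequality in condition 2 holds, *falling* if the second holds, and *flat* otherwise.

Suppose that at least $(r+1)h$ coordinates are rising. Form $r+1$ blocks of $h$ rising coordinates, and let $A_0$ consist of $t$ further coordinates. All values of $F$ in (2) are then positive. The value for $I=[r+1]$ is at least $2^{r+1}$ times each of the other $2^{r+1}-1$ values, which contradicts (2). The same argument applies to falling coordinates, with $I=\emptyset$ giving the dominant term.

Hence at least $(r+1)t$ coordinates are flat. Form $r+1$ blocks of $t$ flat coordinates, take $A_0=\emptyset$, and put $v=F(B_{[r+1]})>0$. For $I\ne\emptyset$ we have $|B_I|\ge t$, and $B_{[r+1]}$ arises from $B_I$ by adding at most $rt$ flat coordinates. Therefore $|F(B_I)-v|\le2^{-r-1}v$. Since $\sum_{I\ne\emptyset}(-1)^{|I|+1}=1$, equation (2) gives

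$$F(\emptyset)=\sum_{I\ne\emptyset}(-1)^{|I|+1}F(B_I)\ge v-(2^{r+1}-1)2^{-r-1}v>0.\qquad\square$$

The next theorem says that decoding to the nearest codeword rarely changes the sign of a low-degree polynomial, even if the code is chosen adversarially.

**Theorem 3.** *For all $r,t\ge1$ there is a constant $C_{r,t}$ with the following property. Let $q$ be a polynomial of degree at most $r$ with no zero on $\{0,1\}^n$. Let $X\subseteq\{0,1\}^n$ have pairwise distances greater than $2t$. Then*

$$\#\{(x,S):\ x\in X,\ |S|=t,\ q(x)q(x^S)<0\}\le C_{r,t}\,2^n/\sqrt n.$$

*Proof.* Take η and $m$ from Lemma 2. The map $(x,S)\mapsto x^S$ is injective on pairs with $x\in X$ and $|S|=t$. The count is thus at most $2^n$, and we may assume $n\ge2m$.

To each coordinate $j$ we attach five *test polynomials* of degree at most $r$. They are $q$ itself and

$$\pm\big(q(y\mid y_j=c)-(1+\eta)\,q(y\mid y_j=1-c)\big),\qquad c\in\{0,1\}.$$

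Call a triple $(y,j,k)$ *unstable* if some test polynomial of $j$ is positive at exactly one of $y$ and $y^k$. By (1), at most $40rn^{3/2}2^n$ triples are unstable.

A *frame* is a tuple $(x;j_0,\dots,j_m)$ consisting of a point $x\in X$ and distinct coordinates. For $A\subseteq[m]$, let $x(A)$ be $x$ with the coordinates $j_a$, $a\in A$, flipped. The frame is *bad* if $(x(A),j_a,j_b)$ is unstable for some $A\subseteq[m]$ with $|A|\ge t$ and some distinct $a,b\in\{0,\dots,m\}\setminus A$.

We first count bad frames. Fix $(A,a,b)$ and a subset $A_0\subseteq A$ of size $t$. Specify the unstable triple and the $m-t-1$ coordinates $j_c$ with $c\notin A_0\cup\{a,b\}$. These data determine $x(A_0)$. By injectivity, they then determine $x$ and the set $\{j_c:c\in A_0\}$, which has $t!$ orderings. The number of bad frames is therefore at most

$$2^m(m+1)^2\cdot40rn^{3/2}2^n\cdot n^{m-t-1}\,t!=O_{r,t}\big(2^nn^{m-t+1/2}\big). \tag{3}$$

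Now take a frame that is not bad. Every $A\subseteq[m]$ with $|A|\ge t$ can be enlarged to $[m]$ one element at a time. Using the test polynomial $q$ with $a=0$, we see that $q(x(A))$ has the same sign σ for all such $A$. Thus $F(A)=\sigma q(x(A))$ has degree at most $r$ and satisfies condition 1 of Lemma 2.

Fix $a\in[m]$. For $A\not\ni a$, each of

$$F(A\cup\{a\})-(1+\eta)F(A),\qquad F(A)-(1+\eta)F(A\cup\{a\})$$

is the value at $x(A)$ of a test polynomial of $j_a$, and the choice of test does not depend on $A$. Enlarging $A$ to $[m]\setminus\{a\}$ one element at a time gives condition 2. By Lemma 2, $q(x)$ also has sign σ.

Consequently, if $q(x)q(x^S)<0$, then every frame at $x$ with $\{j_1,\dots,j_t\}=S$ is bad. There are at least $(n/2)^{m+1-t}$ such frames, and different pairs $(x,S)$ give different frames. Dividing (3) by this number proves the theorem. □

**Theorem 4.** *For all $d\ge2$ and $\delta\ge1$ there is a constant $C$ such that every model of order $d$, with any number $L$ of labels, satisfies*

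$$|\mathcal M^\delta|\le C\,\frac{L^n}{n^{\lfloor\delta/2\rfloor+1/2}}.$$

*Proof.* First let $L=2$. Put $t=\lfloor\delta/2\rfloor$ and $r=d-1$. By enlarging $C$ we may assume $n\ge8t$. The points $x^S$ with $x\in\mathcal M^\delta$ and $|S|=t$ are distinct, and their number is $N=|\mathcal M^\delta|\binom nt$.

We have $u_i(x^S)=1$ unless $i\in S$ or $q_i(x)q_i(x^S)<0$. Applying Theorem 3 to each $q_i$, with $C_{r,0}=0$ when $t=0$, gives

$$\sum_{x,S}U(x^S)\ge N\Big(1-\frac{2t}n\Big)-2C_{r,t}\frac{2^n}{\sqrt n}.$$

On the other hand, $U\le\frac14+U^2$, so Lemma 1 bounds the same sum by $N/4+9r2^n/\sqrt n$. Hence $N\le(4C_{r,t}+18r)2^n/\sqrt n$, as required.

For general $L$, restrict each variable independently to a uniformly random pair of labels. The result is a binary model of order $d$. Each δ-mode survives with probability $(2/L)^n$ and is then a δ-mode of the restricted model. Taking expectations gives $(2/L)^n|\mathcal M^\delta|\le C2^nn^{-t-1/2}$. □

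Taking $f=g^2$ extends the Sárközy–Szemerédi and Halász bounds mentioned above from linear functions to polynomials.

**Corollary 1.** *Let $g$ be a real polynomial of degree at most $k$, and let $t\ge1$. The number of zeros of $g$ in $\{0,1\}^n$ with no other zero within distance $2t$ is $O_{k,t}(2^n/n^{t+1/2})$.*

**Tightness.** We use the power sums behind BCH codes and the constant weight codes of Graham and Sloane (1980). Writing them as successive digits of real weights lets one model serve several scales.

**Theorem 5.** *For every $K\ge1$ there is $c>0$ such that, for each $n>K$, some binary pairwise model satisfies*

$$|\mathcal M^\delta|\ge c\,\frac{2^n}{n^{\lfloor\delta/2\rfloor+1/2}}\qquad\text{for all }1\le\delta\le K.$$

*Proof.* Choose a prime $p$ with $n<p\le2n$, put $\beta=2Kp+1$, and let

$$w_i=\sum_{k=0}^K(i^k\bmod p)\,\beta^{-k}\in[1,2].$$

The energy will be $f(x)=(w\cdot x-b)^2$ for a suitable $b$.

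Fix $\delta\le K$ and $t=\lfloor\delta/2\rfloor$. Let $z\in\{0,\pm1\}^n$ have between 1 and δ nonzero entries, and put $s_k=\sum_iz_i(i^k\bmod p)$. Suppose that $s_0=\dots=s_t=0$. Then the positive and negative supports of $z$ have the same size, which is at most $t$, and the same first $t$ power sums modulo $p$. By Newton's identities they coincide, which is impossible.

So the first nonzero $s_k$ has $k\le t$. All $s_j$ are integers with $|s_j|\le Kp$, and hence

$$|w\cdot z|\ge\beta^{-k}\Big(1-\frac{Kp}{\beta-1}\Big)\ge\tfrac12\beta^{-t}.$$

It follows that every $x$ with $|w\cdot x-b|<\frac14\beta^{-t}$ is a δ-mode.

By Chebyshev's inequality, at least $\frac34 2^n$ labelings have $w\cdot x$ in one interval $J$ of length $4\sqrt n$. For each $t\in\{0,\dots,K\}$, cut the line into half-open cells of length $\frac14\beta^{-t}$. At most $18\sqrt n\beta^t$ of them meet $J$. Call such a cell *light* if it contains $w\cdot x$ for fewer than

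$$\frac{2^n}{36(K+1)\sqrt n\,\beta^t}$$

labelings $x$. Over all $t$, the light cells account for at most $2^n/2$ labelings. We can therefore choose $b\in J$ in no light cell. For each $t$, the cell containing $b$ supplies the required modes, since $\beta\le5Kn$. □

## 4 Bound for Sparse Graphs

We now consider binary pairwise models whose graph has average degree at most an integer Δ. Define $\kappa(\Delta,\delta)$ by

$$\sup\frac1n\log|\mathcal M^\delta|=1-\kappa(\Delta,\delta)\frac{\log\Delta}\Delta,$$

where the supremum ranges over all such models of all sizes. Taking disjoint copies shows that it is approached by arbitrarily large models. Below, $o(1)$ refers to $\Delta\to\infty$ and is uniform in δ.

**Theorem 6.** *For all $\delta\ge1$, we have $\kappa(\Delta,\delta)\ge\frac12-o(1)$.*

We defer the proof to Appendix A. Section 3 suggests that κ should grow like $\delta/2$, as it does for disjoint cliques. Overlapping cliques do much better.

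**Theorem 7.** *For all $\delta\ge1$, we have $\kappa(\Delta,\delta)\le\min\{\lfloor\delta/2\rfloor+\frac12,\ 2\}+o(1)$.*

*Proof.* For $\delta\le3$, apply Theorem 5 with $K=3$ and $n=\Delta+1$.

For the bound 2, we adapt the two-dimensional construction of Hastings (2016), replacing its complete bipartite graph by a graph of large girth. Put $g=\lfloor\Delta/2\rfloor+1$, and let Γ be a $g$-regular graph of girth greater than δ (Erdős and Sachs, 1963). The $n$ variables encode the directions of the edges of Γ. Let $o_v(x)$ be the out-degree of vertex $v$, and set

$$f(x)=\sum_v(o_v(x)-b_v)^2.$$

This is a pairwise model of maximum degree at most $2(g-1)\le\Delta$.

If two distinct orientations have the same out-degrees, then the edges on which they differ have equal in-degree and out-degree at every vertex. These edges contain a cycle, so there are more than δ of them. Every zero of $f$ is therefore a δ-mode.

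For uniform $x$, each of the $2n/g$ out-degrees is binomial and has entropy at most $\frac12\log g+O(1)$. Their joint entropy $E$ is thus at most $n(\log g+O(1))/g$. Some vector $(b_v)$ of out-degrees has probability at least $2^{-E}$. With this choice,

$$\frac1n\log|\mathcal M^\delta|\ge1-\frac{\log g+O(1)}g=1-(2+o(1))\frac{\log\Delta}\Delta.\qquad\square$$

## 5 Discussion of the Result

Theorems 4 and 5 show that the largest binary mode count forms a staircase in δ. It falls by a factor of order $n$ when δ becomes even, and by at most a constant factor when δ becomes odd. Raising the order of the factors from 2 to any fixed $d$ changes only the constants. The upper bound also holds for any set of 1-modes that are pairwise more than δ apart, since the proof uses nothing else.

Theorem 4 is also tight for every fixed $L$ when $\delta\le2$. Use labels $0,\dots,L-1$ and the energy $(w\cdot x-b)^2$, with $w_i=1$ for $\delta=1$ and $w_i=Ln+i$ for $\delta=2$. In the second case, $uw_i=u'w_j$ with integers $0<u,u'<L$ forces $u=u'$ and $i=j$. So in both cases all zeros of the energy are δ-modes. By Chebyshev's inequality, the most frequent value $b$ gives $\Omega(L^n/n^{1/2})$ and $\Omega(L^n/n^{3/2})$ zeros, respectively.

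We do not claim tightness when $L\ge3$ and $\delta\ge3$. There, even the size of the best unrestricted codes is unknown in general (Yekhanin, 2026).

## 6 Conclusion

We determined the order of the maximum number of δ-modes of a binary graphical model, for every fixed scale and every fixed order of factors. For sparse pairwise models, we found the sharp leading constant at $\delta=1$ and showed that no larger scale increases it by more than a factor of four.

Two questions remain open. The first is the leading constant in Theorem 4, already for $L=d=\delta=2$. The second is whether Theorem 7 is an equality for $\delta\ge2$.

## Appendix A: Proof of Theorem 6

As in Hastings (2016), we erase a sparse set of variables and ask which of them are forced. We combine this with an entropy inequality weighted by degrees, in the manner of Madiman and Tetali (2010).

Since $\mathcal M^\delta\subseteq\mathcal M^1$, it suffices to treat $\delta=1$. Number the variables so that their degrees satisfy $\Delta_1\ge\dots\ge\Delta_n$. Let $N_i$ be the set of neighbors $j>i$ of $i$. Let $x$ be uniform on $\mathcal M^1$, and put

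$$e_j=1-H(x_j\mid x_{<j})\ge0,\qquad D=\sum_je_j=n-\log|\mathcal M^1|.$$

With $\lambda=\log\Delta$, we must show $D\ge(\frac12-o(1))n\lambda/\Delta$. We may assume that $D\le n\lambda/\Delta$ and that $\rho=\lambda^2/\Delta$ is at most $1/2$.

Let $T$ contain each index independently with probability ρ, independently of $x$. Let $E_i$ be the event that $q_i$ takes both signs as the variables in $N_i\cap T$ range over all values, the others being as in $x$. This event is determined by $x_{<i}$, $T\cap N_i$ and $x_{N_i\setminus T}$. Put $\theta_i=\Pr[E_i]$.

*The events $E_i$ are mostly likely.* Given $T$, reveal $x$ outside $T$, and then reveal the variables of $T$ in increasing order. When we reach $i\in T$, we know whether $E_i$ holds. If it fails, we know the sign of $q_i(x)$, which determines $x_i$ because $x$ is a mode. Since $E_i$ is independent of the event $i\in T$,

$$n-D=H(x\mid T)\le(1-\rho)n+\rho\sum_i\theta_i.$$

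It follows that

$$\sum_i(1-\theta_i)\le D/\rho\le n/\lambda. \tag{4}$$

*They are unlikely for uniform labels.* Let $\theta_i'$ be the probability of $E_i$ after $x_{N_i}$ is replaced by independent uniform bits. Fix $x_{<i}$. Since $q_i$ is affine, $\phi=\mathbf 1[q_i>0]$ is an increasing function of these bits, once some of them are complemented. Let $\mu(s)$ be its mean on independent Bernoulli($s$) bits $\xi_j$.

The event $E_i$ occurs exactly when setting the bits in $T\cap N_i$ to 1 gives $\phi=1$ and setting them to 0 gives $\phi=0$. Its conditional probability is therefore $\mu(\frac{1+\rho}2)-\mu(\frac{1-\rho}2)$. For $s\in[\frac14,\frac34]$, the Cauchy–Schwarz inequality gives

$$\mu'(s)=\frac{\mathbb E\big[\phi\sum_{j\in N_i}(\xi_j-s)\big]}{s(1-s)}\le\sqrt{\frac{|N_i|}{s(1-s)}}\le3\sqrt{\Delta_i}.$$

Hence $\theta_i'\le3\rho\sqrt{\Delta_i}$.

*The difference costs entropy.* The relative entropy of $(x_{<i},x_{N_i},T)$ with respect to its resampled version equals $|N_i|-H(x_{N_i}\mid x_{<i})$. By the chain rule, and because conditioning reduces entropy, this is at most $\sum_{j\in N_i}e_j$. Applying the data processing inequality to the indicator of $E_i$ gives

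$$\sum_{j\in N_i}e_j\ge\theta_i\log(1/\theta_i')-1. \tag{5}$$

(If $\theta_i'=0$, then $\theta_i=0$ and the product is read as zero.)

Let $G$ be the set of $i$ with $\Delta_i\le\lambda\Delta$ and $\theta_i\ge1-\lambda^{-1/2}$. By (4) and the bound on the average degree, $|G|\ge(1-\lambda^{-1}-\lambda^{-1/2})n$. For $i\in G$ we have $\theta_i'\le3\lambda^{5/2}/\sqrt\Delta$, so the right side of (5) is at least $(\frac12-o(1))\lambda$.

Finally, each $j$ belongs to at most $\Delta_j$ sets $N_i$, and all of these have $\Delta_i\ge\Delta_j$. Therefore

$$D\ge\sum_{i\in G}\frac1{\Delta_i+1}\sum_{j\in N_i}e_j\ge\big(\tfrac12-o(1)\big)\lambda\,\frac{|G|^2}{n(\Delta+1)}=\big(\tfrac12-o(1)\big)\frac{n\lambda}\Delta,$$

where the second step uses Cauchy–Schwarz. □
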